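# Spectral Thresholds for Consensus and Dissensus in the Weighted-Median Opinion Dynamics on Sparse Random Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many influence networks allow the weighted-median opinion dynamics to end in either consensus or dissensus, and the known graph-theoretic conditions do not say which outcome is likely. We study this question for i.i.d. initial opinions on large random directed networks. Each individual independently chooses a bounded number of permanent contacts from finitely many interconnected communities of size $n$. No contact carries half of the weight, and ties cannot occur. We introduce a matrix that records how often links are decisive. Its spectrum gives two growth rates $\lambda>\lambda_2$. If $\lambda_2<\lambda/2$, then with high probability exact consensus is reached in $O(n\log n)$ updates, even when all initial opinions are distinct. Otherwise, consensus still holds for at most $n^{\lambda/(2\lambda_2)-\varepsilon}$ equally likely ordered options. For two symmetric communities with equal weights, both conditions are sharp: if $\lambda_2>\lambda/2$, then continuous opinions, or at least $n^{\lambda/(2\lambda_2)+\varepsilon}$ equally likely options, lead to persistent dissensus with high probability.

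## I. Introduction

### A. Background and motivation

In the weighted-median opinion dynamics [1], a randomly chosen individual repeatedly adopts the weighted median of the opinions they hear. Mei, Hendrickx, Chen, Bullo and Dörfler [2] proved that the process almost surely reaches an equilibrium. They showed that consensus is guaranteed exactly when the network has no non-trivial maximal cohesive set, and that deciding almost-sure dissensus is NP-hard.

As noted in [2], there are also networks on which both outcomes have positive probability. A cohesive set is only a potential echo chamber, since its members may never come to share an opinion that sets them apart. The predictions that motivated the model, such as the dependence of the consensus probability on group size and network structure, concern this situation. In [1] they were obtained by simulation.

This paper determines the limiting consensus probability for a class of sparse directed networks. The answer is not given by the existence of cohesive sets. It depends on a quantitative version of the decisive links of [2], and on the number of available opinions.

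### B. Brief review of previous results

When contacts are sampled afresh from the whole population at each update, opinion counts form a Markov chain. Fast consensus is then known for the median rule [3], and consensus times are known for all monotone binary rules [4]. Shimizu and Shiraga [5] found a metastability threshold for binary sampling rules on block models of degree $\omega(\log n)$. Cruciani, Natale and Scornavacca [6] showed that such a rule can split strongly clustered networks with constant probability.

With permanent contacts, the state becomes correlated with the network. For synchronous binary majority dynamics, Benjamini et al. [7] proved disagreement on random 4-regular graphs. Goel and Sah [8] proved unanimity from an unbiased start on Erdős–Rényi graphs of degree at least $n^{\varepsilon}$. On sparse directed networks, mean-field approximations go back to Derrida and Pomeau [9]. For threshold dynamics they have been justified while neighborhoods remain tree-like [10]. That horizon is too short to decide whether all of the initially distinct opinions merge.

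We use several existing ideas. The level-set description of median dynamics appears in [11], [12], and in ternary form in [2]. Our concentration argument adapts Chatterjee's exchangeable pairs [13]. Conditioning on opinion histories is also central to [8]. Appendix E uses a relabeling argument of Scalia-Tomba [14]. The comparison of $\lambda_2$ with $\lambda/2$ is familiar from the fluctuations of urn models [15].

### C. Contribution

All results concern the networks of Definition 2 and i.i.d. initial opinions.

Firstly, we prove a spectral condition for exact consensus, for any fixed number of interconnected communities (Theorem 6). Exact consensus requires control of every cut of the opinion scale, including the best balanced one. We therefore justify the mean-field equation beyond the time at which one initial opinion can affect a positive fraction of the population.

Secondly, we prove that the condition is sharp for two symmetric communities and a class of weights that includes equal weights (Theorem 8 and Corollary 9). With three equally weighted contacts and continuous opinions, the consensus probability tends to $1$ if the expected share of contacts inside one's own community is in $[1/2,11/12)$. It tends to $0$ if the share is in $(11/12,1)$.

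Thirdly, in the dissensus regime of these two-community networks, we find the critical exponent for the number of options. The same network reaches consensus on an issue with few options and splits on an issue with many.

### D. Organization

Section II sets up the model. Section III states the lemmas and proves the main results. Section IV concludes. The appendices contain the proofs of the lemmas.

## II. Basic Definitions and Model Setup

We write $\|\cdot\|$ for the maximum norm and $C$ for constants independent of $n$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. We write $Z\lesssim Z'$ if, for every $\delta>0$, $Z\le n^\delta Z'$ w.o.p., uniformly in the parameters. A quantity is *polynomially small* if it is $O(n^{-\delta})$ for some fixed $\delta>0$.

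**Definition 1 (Weighted-median opinion dynamics [1], [2]).** Let $W=(w_{ij})$ be row-stochastic, and suppose that no set of entries of a row sums to $1/2$. Let $\mathrm{Med}_i(x)$ be the unique value $x^*$ with $\sum_{j:x_j<x^*}w_{ij}<1/2$ and $\sum_{j:x_j>x^*}w_{ij}<1/2$. At each update, a uniformly chosen individual $i$ replaces $x_i$ by $\mathrm{Med}_i(x)$.

A set $\mathcal M$ is *cohesive* [2], [16] if $\sum_{j\in\mathcal M}w_{ij}\ge1/2$ for all $i\in\mathcal M$. Once the opinions in a cohesive set lie in an interval, they remain there.

**Definition 2 (Sparse random influence network).** Fix $K\ge1$ and $k\ge3$. The population $V$ consists of communities $V_1,\dots,V_K$ of size $n$, and $N=Kn$. A *profile* consists of communities $a_1,\dots,a_k$ and weights $w_1,\dots,w_k\in[0,1/2)$ that sum to $1$, with no subset summing to $1/2$. Each community has a fixed distribution on finitely many profiles.

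Independently, each $i\in V_a$ draws a profile, and then draws its $r$-th *contact* uniformly from $V_{a_r}$, independently for $r=1,\dots,k$. The entry $w_{ij}$ is the total weight of the contacts of $i$ that equal $j$. The profile and contacts form the *row* $\rho_i$, whose law is denoted by $P_a$.

Contacts are counted with multiplicity. The network is drawn once, independently of the initial opinions. Self-loops and reciprocal links occur only by chance, and their expected number is bounded.

We run the dynamics in continuous time, with each individual updating at the rings of a rate-one Poisson clock. Time $O(\log n)$ corresponds w.o.p. to $O(n\log n)$ updates.

The dynamics commutes with nondecreasing maps of the opinion scale. Any i.i.d. initial condition can therefore be obtained from i.i.d. uniform opinions $U_i\in[0,1]$. For $0\le j\le N$, set $X^j_i(t)=+1$ if $i$ holds one of the $j$ largest values of $U$ at time $t$, and $X_i^j(t)=-1$ otherwise. We call $X^j$ *level $j$*. The levels increase with $j$. Each is a *binary process*, in which a ring of $i$ sets
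$$x_i\leftarrow f_i(x):=\operatorname{sign}\sum\nolimits_l w_{il}x_l .$$

## III. Dynamical Behavior on Sparse Random Networks

### A. Important concepts and lemmas

A link is decisive in the sense of [2] if it can tip the weighted majority. We need the probability that it does so, which is its Banzhaf index [17].

**Definition 3 (Decisive-link matrix).** For independent fair signs $\xi_l$, let $\beta_r(w)=\mathbb P(|\sum_{l\ne r}w_l\xi_l|<w_r)$. The $K\times K$ *decisive-link matrix* is
$$B_{aa'}=\mathbb E_a\sum_{r:\,a_r=a'}\beta_r(w),$$
where $\mathbb E_a$ averages over the profiles of community $a$.

We assume throughout that $B$ is irreducible. Let $\gamma$ be its Perron eigenvalue. Let $\gamma_2<\gamma$ be the largest real part of its other eigenvalues, with $\gamma_2=-\infty$ if $K=1$. Put
$$\lambda=\gamma-1,\qquad\lambda_2=\gamma_2-1 .$$

For a binary state $x$, let $m_a(x)=n^{-1}\sum_{i\in V_a}x_i$. For $m\in[-1,1]^K$, let $F_a(m)=\mathbb E_a\operatorname{sign}\sum_r w_r\xi_r$, where the independent signs $\xi_r$ now have means $m_{a_r}$. The map $F$ is an odd, order-preserving polynomial, and
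$$F(m)=Bm+O(\|m\|^3).$$

For fixed $w$, let $g(y)$ be the expectation of $\operatorname{sign}\sum_r w_r\xi_r$ when all signs have mean $y$. Then $g'(y)$ is the expected number of pivotal contacts. Since no contact is a dictator, the Poincaré inequality gives $(1-y^2)g'(y)>1-g(y)^2$ on $(-1,1)$; see [4, Lemma 3]. Hence $g'(0)>1$ and $g(y)>y$ on $(0,1)$. In particular, $1<\gamma\le k$.

Let $\chi$ and $\pi$ be the right and left Perron vectors of $B$, normalized by $\min_a\chi_a=1$ and $\pi\cdot\chi=1$. Decompose
$$m=y\chi+v,\qquad y=\pi\cdot m .$$
Thus $y$ is the overall imbalance, and $v$ measures disagreement between communities. We have $\|e^{(B-I)t}\|\le Ce^{\lambda t}$, and $\|e^{(B-I)t}v\|\le Ce^{\lambda't}\|v\|$ for each $\lambda'>\lambda_2$.

The thresholds come from a race. Disagreement starts at order $n^{-1/2}$ and grows at rate $\lambda_2$. At the best balanced level, the overall imbalance effectively starts at order $1/n$ and grows at rate $\lambda$. The imbalance wins when $\lambda_2<\lambda/2$. The lemmas below make this precise.

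Put $T=(\log n)/\lambda$ and $\eta=1/\log n$. Unless stated otherwise, times lie in $[0,2T]$. For a binary process $X$, write $m(t)=m(X(t))$ and
$$\mathcal E(t)=m(t)-m(0)-\int_0^t\big(F(m(u))-m(u)\big)\,du .$$
We call $X$ *calm up to $t_1$* if $\|m(u)\|\le\eta$ for all $0\le u<t_1$.

**Lemma 1 (Mean-field approximation).** There are constants $\Lambda,c_1>0$ with the following property. Fix $c>0$, let $t_1\le(1-c)T$, and start $X$ from a deterministic state $x$. On the event that $X$ is calm up to $t_1$:

1. For all $t$, $\|\mathcal E(t)\|\lesssim n^{-1/2}e^{\lambda t/2+\Lambda(t-t_1)_+}$.
2. Let $\tilde x\ge x$ or $\tilde x\le x$ differ from $x$ at $r\ge1$ individuals, with $re^{\lambda t_1}\le n^{1-c}$. Run $\tilde X$ from $\tilde x$ with the same network and clocks, and put $\Delta=\tilde m-m$. For every $\delta>0$, w.o.p. and for all $t\le t_1$,
$$\|\Delta(t)-e^{(B-I)t}\Delta(0)\|\le\frac{re^{\lambda t}}n\big(C\bar m^2\log n+n^\delta r^{-1/2}\big),$$
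where $\bar m=\sup_{u<t}\max\{\|m(u)\|,\|\tilde m(u)\|\}\le2\eta$.
3. If $c\le c_1$ and $t_1=(1-c)T$, then outside an event of probability $O(n^{-3/4})$, we have $\|\mathcal E(t)\|\le n^{-c_1}$ for all $t\le(1+c)T$.

The proof is in Appendices A and B. After conditioning on $U$, statements 1 and 2 hold for all levels and all $t_1$ simultaneously. The next three lemmas are proved in Appendix C.

**Lemma 2 (Escape from balance).** Let $\max\{\lambda_2,\lambda/3\}<\lambda'<\lambda$. Suppose $m(t_0)=y_0\chi+v_0$ with $y_0\neq0$, and define $t_*$ by $|y_0|e^{\lambda t_*}\|\chi\|=\eta/2$. Assume that $|y_0|$ and $\|v_0\|e^{\lambda't_*}$ are polynomially small.

1. On any interval $[0,t']\subseteq[0,t_*]$ on which $\|\mathcal E(t_0+t)\|/(|y_0|e^{\lambda't})$ is polynomially small,
$$m(t_0+t)=y_0e^{\lambda t}(\chi+o(1))+O(\|v_0\|e^{\lambda't}).$$
In particular, $\|m\|\le(1+o(1))\eta/2$ there.
2. Fix $\varepsilon_0>0$. Suppose that $t'=t_*$ and that $\mathcal E$ stays polynomially small for a further time $C\log\log n$, with $C$ large. Then fewer than $\varepsilon_0n$ individuals differ from $\operatorname{sign}y_0$ at the end of that time.

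**Lemma 3 (Extinction of small minorities).** There are $\varepsilon_0,C>0$ such that the following holds w.h.p. for all binary processes at once. If fewer than $\varepsilon_0n$ individuals hold a given sign at some time in $[0,2T]$, then nobody holds it at time $C\log n$.

**Lemma 4 (A balanced level).** Let $\max\{\lambda_2,\lambda/2\}<\bar\lambda<\lambda$ and $\delta>0$, and put $b(t)=n^{-1/2+\delta}e^{\bar\lambda t}$. If $b(T_1)$ is polynomially small, then w.o.p. some level $j_0=N/2+O(n^{1/2+\delta})$ satisfies $\|m^{j_0}(t)\|\le Cb(t)$ for all $t\le T_1$.

At time $(1-c)T$, adjacent levels are typically about $n^{-c}$ apart. The following lemma, proved in Appendix D, shows that no level is much closer than this to exact balance.

**Lemma 5 (No level is too well balanced).** Suppose $\lambda_2<\lambda/2$. Fix $\kappa\in(0,1/2]$, a sufficiently small $c>0$, and $\delta>0$. Put $T_1=(1-c)T$. W.h.p. there are levels $j$ and $j+1$, with $|j-N/2|\le n^{1/2+\delta}$, that are calm up to $T_1$ and satisfy $y^j(T_1)<0<y^{j+1}(T_1)$. Moreover, both satisfy
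$$n^{-(1+\kappa)c}\le|y(T_1)|\le n^{-c+\delta},\qquad\|v(T_1)\|\le n^{-c/2+\delta}.$$

### B. Consensus

When $\lambda_2\ge\lambda/2$, define
$$\alpha=\frac{\lambda}{2\lambda_2}\in(1/2,1].$$

**Theorem 6 (Consensus).** Consider the network of Definition 2, with $B$ irreducible and i.i.d. initial opinions. Fix $\varepsilon>0$, and assume one of the following:

1. $\lambda_2<\lambda/2$. The law of the initial opinions is arbitrary and may depend on $n$.
2. $\lambda_2\ge\lambda/2$, and the initial opinions are uniform on $\{1,\dots,q\}$ with $q\le n^{\alpha-\varepsilon}$.

Then w.h.p. exact consensus is reached within $O(n\log n)$ updates. The consensus value is the $j$-th largest initial opinion for some $j$ with $|j-N/2|\le n^{1/2+\varepsilon}$.

*Proof.* In case 1, choose $\lambda'\in(\max\{\lambda_2,\lambda/3\},\lambda/2)$ and $\kappa\in(0,1/2]$ with $(1+\kappa)\lambda'/\lambda<1/2$. Choose a small $c\le c_1/2$, and then a much smaller $\delta$. Take the levels $j$ and $j+1$ given by Lemma 5.

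A union bound applies Lemma 1(3) to all $O(n^{1/2+\delta})$ possible levels. Hence w.h.p. both chosen levels have $\|\mathcal E\|\le n^{-c_1}$ until time $(1+c)T$. This error is polynomially smaller than $|y(T_1)|$.

Apply Lemma 2 with $t_0=T_1$. We have $t_*\le(1+\kappa)cT$, so
$$\|v(T_1)\|e^{\lambda't_*}\le n^{-c/2+\delta+(1+\kappa)c\lambda'/\lambda}$$
is polynomially small. Also $T_1+t_*+O(\log\log n)\le(1+c)T$. By Lemmas 2 and 3, level $j$ becomes identically $-1$ and level $j+1$ becomes identically $+1$ by time $O(\log n)$. Everyone then holds the $(j+1)$-th largest initial opinion.

In case 2, we may assume $\varepsilon<\alpha-1/2$. Choose $\bar\lambda>\lambda_2$ close to $\lambda_2$, so that $\lambda/(2\bar\lambda)<1$. Then choose $\delta$ small, and define $T_1$ by $b(T_1)=n^{-3\delta}$. These choices can be made so that
$$n^{\alpha-\varepsilon/4}\le e^{\lambda T_1}\le n^{1-10\delta}.$$
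Take $j_0$ from Lemma 4, and put $r=\lceil n^{1-\delta}e^{-\lambda T_1}\rceil\le n^{1-\alpha+\varepsilon/3}$.

By Lemma 1(2), the levels $j_0\pm r$ have $y(T_1)=\pm\Theta(n^{-\delta})$ and $\|v(T_1)\|=O(n^{-\delta})$. Apply Lemma 2 with $\lambda'=\bar\lambda$, noting that $t_*\le\delta T$. Lemma 1(1) supplies the error bound while the process is calm, and Lemma 2(1) keeps it calm until $T_1+t_*$. The next $O(\log\log n)$ time units cost only a polylogarithmic factor in the error. By Lemma 3, after time $O(\log n)$ every surviving value of $U$ has rank within $r$ of $j_0$.

Let $U^*$ be the $j_0$-th largest value of $U$. W.h.p. it lies in $[1/4,3/4]$, and all surviving values lie within $n^{-\alpha+\varepsilon/2}$ of it. The options $\lceil qU_i\rceil$ are therefore in consensus unless $U^*$ is within $n^{-\alpha+\varepsilon/2}$ of $q^{-1}\mathbb Z$.

To exclude this, take $h\in[0,n^{-\alpha+\varepsilon}]$. Apply to every $U_i$ the increasing piecewise linear bijection of $[0,1]$ that translates $[1/4,3/4]$ by $h$. The new density is $1+O(h)$, so the joint law changes by $O(h\sqrt n)=o(1)$ in total variation. The ranks, and hence $j_0$, do not change, while $U^*$ moves by $h$. Since $n^{-\alpha+\varepsilon}\le1/q$, averaging over $h$ bounds the exceptional probability by $O(n^{-\varepsilon/2})+o(1)$. ∎

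**Remark 1.** Case 1 covers every single-community network in Definition 2. Together, the two cases show that unbiased binary opinions reach consensus for every irreducible $B$, however strong the communities are.

### C. Further analysis: The conditions are sharp for two symmetric communities

In the *symmetric two-community network*, everyone uses the same weights $w$. Each contact lies in the individual's own community with probability $(1+\theta)/2$, independently, where $0\le\theta<1$.

In this subsection, $y=(m_1+m_2)/2$ and $v=(m_1-m_2)/2$ are scalars. We have
$$F_1=g(y+\theta v),\qquad F_2=g(y-\theta v),\qquad\gamma=g'(0),\qquad\lambda_2=\gamma\theta-1 .$$
Thus $\lambda_2<\lambda/2$ exactly when $\theta$ is smaller than
$$\theta_c=\frac{\gamma+1}{2\gamma}.$$
If $\gamma\theta>1$, let $v_*\in(0,1)$ be the smallest positive solution of $g(\theta v)=v$, and put $\gamma_*=g'(\theta v_*)$.

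The next lemma, proved in Appendix E, turns a stable mean-field equilibrium into permanent dissensus.

**Lemma 7 (Formation of cohesive sets).** Suppose $\gamma\theta>1$ and $\gamma_*<1$, and fix $c>0$. The following holds w.h.p. for any prescribed family of $O(n)$ initial states. Suppose that $X$ is calm up to $t_1\le(1-c)T$, that $t_2\le t_1+O(\log\log n)$, and that $m=\pm(v_*,-v_*)+o(1)$ throughout $[t_2-\log\log n,t_2]$. Then each sign class of $X(t_2)$ contains a cohesive set of size $(1-o(1))n$.

**Theorem 8 (Persistent dissensus).** Consider the symmetric two-community network with $\theta_c<\theta<1$ and $\gamma_*<1$. Let the i.i.d. initial opinions have a continuous law, or be uniform on $\{1,\dots,q\}$ with $q\ge n^{\alpha+\varepsilon}$ for a fixed $\varepsilon>0$.

W.h.p., after $O(n\log n)$ updates there are two cohesive sets, each of size $(1-o(1))n$, such that every opinion in one is strictly larger than every opinion in the other. In particular, consensus is never reached.

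*Proof.* Here $\alpha<1$. We may assume $\varepsilon<1-\alpha$, and we take $\delta$ sufficiently small. By the mean value theorem, the mean-field drifts of $y$ and $v$ in a calm process are
$$(\lambda+O(\eta^2))\,y\qquad\text{and}\qquad(\lambda_2+O(\eta^2))\,v. \tag{1}$$
Note that $\eta^2T=o(1)$.

*Step 1: Disagreement has a non-negligible amplitude.* Consider the levels with $|j-n|\le n^{1/2+2\delta}$. Let $x^\circ$ equal $+1$ exactly on the $\lfloor n/2-n^{1/2+3\delta}\rfloor$ highest initial opinions of each community. W.o.p. it lies below all these levels and differs from each at $\Theta(n^{1/2+3\delta})$ individuals.

Put $t_0=T/20$. By Lemma 1(1) and (1), all these processes have $\|m\|\le n^{-1/3}$ up to $t_0$, and $|v^\circ(t_0)|\lesssim n^{-1/2}e^{\lambda_2t_0}$. Lemma 1(2) gives
$$v^j(t_0)=v^\circ(t_0)+e^{\lambda_2t_0}v^j(0)+O(n^{-2/3}).$$

The numbers $v^j(0)$ depend only on how the rankings of the two communities interleave. They are therefore independent of $v^\circ(t_0)$. By hypergeometric estimates, the integer $nv^n(0)$ has point probabilities $O(n^{-1/2})$, and $|v^j(0)-v^n(0)|\lesssim n^{-3/4+\delta}$. Hence
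$$A=e^{-\lambda_2t_0}v^\circ(t_0)+v^n(0)$$
satisfies $n^{-1/2-\delta}\le|A|\le n^{-1/2+\delta}$ w.h.p.

Define $T_1$ by $|A|e^{\lambda_2T_1}=\eta/2$, so that $e^{\lambda T_1}=n^{\alpha+O(\delta)}$. After $t_0$, the error $\mathcal E$ changes $e^{-\lambda_2t}v^j(t)$ by $\lesssim n^{-1/2}e^{-(\lambda_2-\lambda/2)t_0}$, which is polynomially smaller than $|A|$. Thus, as long as level $j$ is calm,
$$v^j(t)=(1+o(1))Ae^{\lambda_2t},\qquad t_0\le t\le T_1 . \tag{2}$$

*Step 2: Many levels remain balanced.* Fix $\bar\lambda\in(\lambda/2,\lambda_2)$ and put $b(t)=n^{-1/2+\delta}e^{\bar\lambda t}$. Then $b(T_1)$ is polynomially small. Say that a level *exits* when $|y|$ first reaches $b(t)$. By (2), it is calm until it exits or time $T_1$ is reached. The two extreme levels in our range exit at time $0$ with opposite signs.

If every level in the range exited by $T_1$, two adjacent levels would exit with opposite signs. At the earlier of these exits, Lemma 1(2) shows that the other level has the same sign of $y$, with $|y|\ge b/2$. By (1) and Lemma 1(1), it keeps that sign until it exits. This is a contradiction.

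Some level $j_0$ therefore has $|y(T_1)|\le b(T_1)$. By Lemma 1(2), all levels with $|j-j_0|\le n^{1-\alpha-\varepsilon/2}$ are calm up to $T_1$. At that time they are polynomially close to a point $(v,-v)$ with $|v|=(1+o(1))\eta/2$.

*Step 3: These levels freeze.* On the line $y=0$, the mean-field equation is $\dot v=g(\theta v)-v$. Its solution comes within $o(1)$ of $\pm v_*$ in time $O(\log\log n)$ and stays there. By Lemma 1(1) and Gronwall's inequality, our levels follow it to within $o(1)$ for any time $O(\log\log n)$. Lemma 7 now gives two cohesive sets for each of these levels. This proves the theorem for continuous laws.

If $q\ge n^{\alpha+\varepsilon}$, each option is initially held by $\lesssim n^{1-\alpha-\varepsilon}$ individuals. One of our consecutive levels therefore separates two different options, and the same conclusion follows. ∎

**Corollary 9 (Sharp thresholds).** Consider the symmetric two-community network, and suppose that $g'$ is log-concave on $(-1,1)$. This holds for equal weights and every odd $k\ge3$.

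1. For i.i.d. continuous opinions, the consensus probability tends to $1$ if $\theta<\theta_c$, and to $0$ if $\theta>\theta_c$.
2. For $\theta>\theta_c$ and $q$ equally likely options, it tends to $1$ if $q\le n^{\alpha-\varepsilon}$, and to $0$ if $q\ge n^{\alpha+\varepsilon}$. Here $\varepsilon>0$ is fixed and
$$\alpha=\frac{\gamma-1}{2(\gamma\theta-1)}.$$

*Proof.* It suffices to show that $\theta>\theta_c$ implies $\gamma_*<1$. If $\gamma_*\ge1$, log-concavity gives $g'(u\theta v_*)\ge\gamma^{1-u}$ for $u\in[0,1]$. Then
$$\frac1\theta=\int_0^1g'(u\theta v_*)\,du\ge\sqrt\gamma\ge\frac{2\gamma}{\gamma+1},$$
so $\theta\le\theta_c$. For equal weights, $g'(y)=\gamma(1-y^2)^{(k-1)/2}$, which is log-concave. ∎

**Remark 2 (The role of the weights).** For equal weights, $\gamma=k\binom{k-1}{(k-1)/2}2^{1-k}$. Hence $\theta_c=5/6$ for $k=3$, $\theta_c=23/30$ for $k=5$, and $\theta_c\to1/2$ as $k\to\infty$. Having more contacts makes dissensus easier.

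The weights $(3,1,1,1,1)/7$ give the concave function $g'(y)=(11-6y^2-5y^4)/8$ and $\theta_c=19/22$. At $\theta=0.8$ with continuous opinions, they produce consensus, while five equal weights produce dissensus. The graph law and the expected weight between communities are the same in both cases.

**Remark 3 (Cohesive sets do not determine the outcome).** For three equal weights, $\gamma_*=3/\theta-3$, which is below $1$ when $\theta>3/4$. This is the stability threshold found for sampled contacts in [5]. Start a binary process at $(v_*,-v_*)+O(1/n)$ and apply Lemmas 1 and 7 with $t_1=0$. It follows that two disjoint cohesive sets of size $(1-o(1))n$ exist w.h.p. Yet for $3/4<\theta<5/6$, i.i.d. opinions reach consensus w.h.p.

## IV. Conclusion

On the sparse random directed networks studied here, the spectrum of the decisive-link matrix gives conditions for fast exact consensus from i.i.d. opinions. For two symmetric communities with log-concave $g'$, the conditions are sharp both in community strength and in the exponent of the number of options. The dissensus in Theorem 8 is ordinal: the two camps never agree, although the proof of Theorem 6 shows that all surviving ranks lie in a window of width $n^{1-\alpha+o(1)}$.

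We have not treated the critical cases, or dissensus for general community structures. Networks with decisive self-weights or many reciprocal links also remain open.

## Appendix A: Spread of Discrepancies

We first bound the effect of changing a few rows. We include a small perturbation, needed only in Appendix D.

Put $s=(\log n)/(40Kk)$, take $0\le z\le n^{-3/4}$, and set $R=1+nze^{-\gamma s}$. Independently with probability $z$, each individual receives a *nudge* at a uniform time in $[s-1,s]$. The nudge is discarded if the individual's clock has already rung. Otherwise it sets $x_i\leftarrow\max\{x_i,f_i(x)\}$.

Let $X\le Y$ be the processes started from $x$ without and with nudges. Let $\omega_i$ consist of the row, clock and nudge of $i$. The $\omega_i$ are independent.

For $S\subseteq V$, define $X^{S-}$ like $X$, but with $S$ frozen at $-1$ from time $0$. Define $X^{S+}$ like $Y$, but with $S$ frozen at $+1$. Then $X^{S-}\le X\le Y\le X^{S+}$. Let $D_S(t)$ be the set where the two bounds differ. Call $i$ *open* when $f_i(X^{S-})\ne f_i(X^{S+})$.

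We define two further sets. All conditions are evaluated just before the ring or nudge.

- *Marked individuals, $H_S^\sigma(t)$.* Members of $S$ are marked from time $\sigma\in[0,s]$ onward, and all others start unmarked. After a ring, $i\notin S$ is marked if and only if it is open and has a marked contact. A nudge marks $i$ if it has a marked contact.
- *Dirty individuals, $J_S(t)$.* Members of $S$ are always dirty, and nobody else is dirty initially. After a ring, $i\notin S$ is dirty if and only if it is open and has a dirty contact, or has at least two contacts in $D_S$. A nudge makes $i$ dirty if it has a contact in $D_S$.

Put $\bar H^\sigma_S(t)=\bigcup_{u\le t}H_S^\sigma(u)$. All these sets increase with $S$ and do not depend on $(\omega_i)_{i\in S}$. Induction over rings and nudges gives the following property.

**(P)** If a change of the rows in $S$ leaves $X$ and $Y$ unchanged on $[0,\sigma]$, then it changes their trajectories on $[0,t]$ only within $\bar H_S^\sigma(t)$.

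Call $i$ *looped* if it has a contact in $\bar H^\sigma_{\{i\}}(t)$. In this appendix we measure sets by $|A|=\max_a\#(A\cap V_a)/\chi_a$, which is comparable to their cardinality.

**Lemma 10 (Discrepancy bounds).** There is a constant $\Lambda$ with the following property. Suppose $Re^{\lambda t_1}\le n^{1-c}$ for a fixed $c>0$. On the event that $\|m(X(u))\|\le3\eta$ for all $u<t_1$,
$$|D_\emptyset(t)|\lesssim Re^{\lambda t},\qquad|J_\emptyset(t)|\lesssim e^{\lambda t}+R^2e^{2\lambda t}/n\qquad(t\le t_1).$$
On the same event, for $t\ge\sigma$, each $|\bar H^\sigma_{\{i\}}(t)|$ and the number of looped individuals are
$$\lesssim h_\sigma(t):=e^{\lambda(t-\sigma)+\Lambda(t-t_1)_+}.$$

*Proof.* Let $\Omega_S$ be the event that $m_a(X^{S-}(u))\le3\eta$ and $m_a(X^{S+}(u))\ge-3\eta$ for all $a$ and $u<t_1$. It contains the event in the lemma, increases with $S$, and does not depend on $(\omega_i)_{i\in S}$.

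*A moment inequality.* Let $A_S$ be a random set. Suppose that for $S'\supset S$ and $i\in V_a\cap(S'\setminus S)$, the event $\{i\in A_S\}$ implies an event determined by $\omega_i$ and $\omega_{V\setminus S'}$. Suppose the latter has probability at most $\chi_a\Theta_{S'}/n$ given $\omega_{V\setminus S'}$. Then, for integers $p\ge1$,
$$\big\||A_S|\mathbf 1_{\Omega_S}\big\|_p\le K^{1/p}\Big(\#S+p+\max_{\#S'=\#S+p}\|\Theta_{S'}\mathbf 1_{\Omega_{S'}}\|_p\Big). \tag{3}$$
Indeed, let $Z=\#(A_S\cap V_a\setminus S)$. Bound $(Z-p)_+^p$ by the number of ordered $p$-tuples of distinct members of this set. For each tuple, let $S'$ be its union with $S$. The $p$ implied events are independent given $\omega_{V\setminus S'}$. Summing over at most $n^p$ tuples proves (3).

*One step of spreading.* Let $A$ be a set determined by $\omega_{V\setminus S'}$, and let $i\in V_a\cap S'$. If $i$ is open and its $r$-th contact is in $A$, then either that contact is pivotal in $X^{S'-}$, or another contact is in $D_{S'}$. On $\Omega_{S'}$ and for $u<t_1$, we have $\|m(X^{S'-}(u))\|\le3\eta+C|D_{S'}(u)|/n$. Since $B\chi=\gamma\chi$, it follows that
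$$\mathbb P\big(i\text{ is open at }u\text{ and has a contact in }A\mid\omega_{V\setminus S'}\big)\le\chi_a\Gamma(u)|A|/n, \tag{4}$$
with $\Gamma(u)=\gamma+C\eta+C|D_{S'}(u)|/n$. At every time, (4) also holds with a constant $\Gamma_0>\gamma$ in place of $\Gamma(u)$. We use the smaller available bound.

*The set $D$.* A member of $D_S(t)\setminus S$ was either nudged or open at its last ring. In (3) we may therefore take
$$\Theta_{S'}=CRe^{\lambda t}+\int_0^te^{-(t-u)}\Gamma(u)|D_{S'}(u)|\,du .$$

Let $\nu=(\log n)^{-1/2}$, $p_0=\lceil\log^3n\rceil$ and $p_{j+1}=\lceil(1+\nu)p_j\rceil$. Take $j\le\ell=\lceil A_0\log n\rceil$, with $A_0$ a large constant. Let $d_j(t)$ be the maximum of $\||D_S(t)|\mathbf 1_{\Omega_S}\|_{p_j}$ over sets with $\#S\le\log^4n+p_0+\dots+p_{j-1}$. All these sizes are $n^{o(1)}$.

Using $|D|/n\le(|D|/n)^\nu$ and Minkowski's inequality, we obtain
$$d_j(t)\le n^{o(1)}Re^{\lambda t}+\int_0^te^{-(t-u)}\Psi(d_{j+1}(u))\,du,$$
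where $\Psi(d)=d\min\{2\Gamma_0,\ \gamma+o(1)+C(d/n)^\nu\}$.

For a small fixed $\delta$, put $G(t)=n^\delta Re^{(\lambda+2\delta)t}\le n^{1-c/2}$. Considering separately $d\le G$ and $d>G$ gives $\Psi(G+d)\le(\gamma+\delta)G+4\Gamma_0d$. Downward induction from $d_\ell\le n$ now yields
$$d_j(t)\le G(t)+n\frac{(4\Gamma_0t)^{\ell-j}}{(\ell-j)!}.$$
For $j=0$, the last term is at most $1$ if $A_0$ is large. Markov's inequality proves the bound on $D$.

*The sets $H$ and $J$.* Use the fixed exponent $p=\lceil\log^2n\rceil$. All sets $S'$ arising in $O(\log n)$ iterations then have size at most $\log^4n$. The bound just proved gives
$$\mathbb P\big(\Omega_{S'},\ |D_{S'}(u)|>n^{1-c/4}\big)\le n^{-cp_0/5}.$$
At a cost of $o(1)$ in $L^p$, we may thus replace $\Gamma(u)$ by $\gamma+o(1)$ for $u<t_1$. For $H$ and $J$ respectively, we take
$$\Theta_{S'}=\int_\sigma^te^{-(t-u)}(\Gamma(u)+Cz)|H^\sigma_{S'}(u)|\,du,$$
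$$\Theta_{S'}=\int_0^te^{-(t-u)}\Big(\Gamma(u)|J_{S'}(u)|+C|D_{S'}(u)|^2/n+Cz|D_{S'}(u)|\Big)du .$$

The resulting recursions are linear, and $zR\le1$. For $\Lambda$ large, the claimed bounds multiplied by $n^\delta e^{2\delta t}$ are supersolutions. The same downward induction proves these bounds in $L^p$.

Finally, apply (3) to $\bar H$ with $\Theta_{S'}=C\int_\sigma^t|H^\sigma_{S'}(u)|\,du$. Then apply it to the set of looped individuals with $\Theta_{S'}=C|\bar H^\sigma_{S'}(t)|$. ∎

## Appendix B: Proof of Lemma 1

W.o.p. all in-degrees are at most $\log^2n$, and no time interval of length $n^{-2}$ contains more than $\log n$ rings and nudges. Estimates that hold w.o.p. at fixed times therefore extend to all times by a union bound over a grid.

### 1) The rows given the early history

Condition on the clocks and on the trajectory of $X$ over $[0,s]$. This trajectory occurs exactly when every row prescribes the observed values at its owner's rings. The rows therefore remain independent. Let $Q_i$ be the conditional law of $\rho_i$. We claim that, with probability $1-O(n^{-3/4})$,
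$$d_{\rm TV}\Big(\frac1n\sum_{i\in V_a}Q_i,\ P_a\Big)\le2n^{-1/30}\quad\text{for all }a. \tag{5}$$

For a row $\rho$, let $\mathcal C_i(\rho)$ be the set of rows that prescribe the same values as $\rho$ along $X$ at the $N_i$ rings of $i$ in $[0,s]$. Put $p_i(\rho)=P_a(\mathcal C_i(\rho))$. The density of $Q_i$ with respect to $P_a$ is $\mathbf 1\{\rho_i\in\mathcal C_i(\rho)\}/p_i(\rho)$. With $\zeta=n^{-1/20}$, define
$$\xi_i(\rho)=\frac{\mathbf 1\{\rho_i\in\mathcal C_i(\rho)\}-p_i(\rho)}{\max\{p_i(\rho),\zeta\}}.$$
The density is at least $\xi_i+\mathbf 1\{p_i\ge\zeta\}$, and there are at most $2^{N_i}$ classes. The distance in (5) is thus at most
$$\Big\|\frac1n\sum_i\xi_i\Big\|_{L^2(P_a)}+\frac\zeta n\sum_i2^{N_i}. \tag{6}$$

For $i\ne j$, define $\hat\xi_i$ and $\hat\xi_j$ using $X^{\{i,j\}-}$ in place of $X$. Given everything except $\rho_i$ and $\rho_j$, they are independent and centered.

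The two processes agree on $[0,s]$ outside the set reached from $\{i,j\}$ by chains of listeners ringing in increasing time order. This set does not depend on $\omega_i$ or $\omega_j$. Its expected size is at most $2\sum_l(Kks)^l/l!=2n^{1/40}$. Hence $\mathbb E\int|\xi_i-\hat\xi_i|\,dP_a\le C\zeta^{-2}n^{-39/40}$.

Since $|\xi_i|\le\zeta^{-1}$, the first term of (6) has second moment at most $C\zeta^{-3}n^{-39/40}=Cn^{-33/40}$. The variables $2^{N_i}$ are independent, with mean $e^s$ and second moment $e^{3s}$, and $e^s\le n^{1/120}$. The Markov and Chebyshev inequalities prove (5).

### 2) Concentration

Consider a bounded list of processes, each of type $X$ or $Y$ and started from a deterministic state. Let $M$ be the supremum of $\|m(X(u))\|$ over these initial states and over $u<t_1$, with $M=0$ if $t_1=0$.

For $i\in V_a$, let $\varphi_i(\rho)\in[0,1]$ be a function of the clock of $i$, the profile of $\rho$, and the listed trajectories on $[0,t]$ at the contacts of $\rho$. Put
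$$Z=\sum_{i\in V_a}\varphi_i(\rho_i),\qquad\mu=\sum_{i\in V_a}\int\varphi_i\,dP_a .$$

**Lemma 11 (Resampling one row).** Suppose $Re^{\lambda t_1}\le n^{1-c}$. On $\{M\le2\eta\}$,
$$|Z-\mu|\lesssim\sqrt{\mu h}+h,\qquad h=h_0(t).$$
Suppose in addition that the list is a single process $X$, that $z=0$, that $t\ge s$, and that all $\varphi_i$ coincide. Then, on the further event (5), the bound also holds with $h=h_s(t)+n^{29/30}$.

*Proof.* We may decrease $t_1$ so that $t_1\le t$. Take $\sigma=0$ for the first assertion and $\sigma=s$ for the second.

Obtain $\omega^i$ from $\omega$ by resampling $\rho_i$, from $P_a$ if $\sigma=0$ and from $Q_i$ if $\sigma=s$. The pair $(\omega,\omega^i)$ is exchangeable, and property (P) applies. Define $\mu'$ like $\mu$, but with the resampling laws.

Fix $\delta>0$ and a large $A$, and put $d=n^{2\delta}h$. We may assume $d\le n$. For $\tau\in[1/n,1]$ and either choice of sign, set
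$$\Xi=\pm(Z-\mu)-\tau\mu-4n(M/\eta-2)_+,\qquad\psi=\min\{(1+\tau)^{\Xi_+/d},\,n^A\}.$$
If $\sigma=s$, multiply $\psi$ by the indicator of (5), which resampling does not change. In both cases, $|\mu-\mu'|\le d$ wherever $\psi\ne0$.

If $M>3\eta$ for both $\omega$ and $\omega^i$, then $\Xi<0$ for both. Otherwise, Lemma 10, property (P) and the in-degree bound give $|\Xi(\omega)-\Xi(\omega^i)|\le d$ w.o.p. So w.o.p. the two values of $\psi$ are within a factor $1+\tau$. By exchangeability,
$$\mathbb E[\mu'\psi]=\sum_i\mathbb E\big[\varphi_i(\rho_i;\omega^i)\,\psi(\omega^i)\big].$$

Moreover, $\varphi_i(\rho_i;\omega^i)=\varphi_i(\rho_i;\omega)$ unless $i$ is looped for one of the listed initial states. If $L$ counts these individuals, then
$$\frac{\mathbb E[(Z-L)\psi]}{1+\tau}-o(1)\le\mathbb E[\mu'\psi]\le(1+\tau)\,\mathbb E[(Z+L)\psi]+o(1).$$
On $\{M\le3\eta\}$ we have $L\le d$ w.o.p. On its complement, the penalty in $\Xi$ exceeds $L$. Consequently, $\mathbb E[(\Xi-3d)\psi]\le o(1)$.

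Where $\Xi<3d$, the integrand is at least $-n^2$. Where $\psi=n^A$, it is at least $n^A$. Hence $\mathbb P(\psi=n^A)=O(n^{2-A})$. Outside this event, and on the events in the statement,
$$\pm(Z-\mu)\le\tau\mu+2Ad(\log n)/\tau .$$
Take a union bound over both signs and all dyadic $\tau$, and optimize over $\tau$. ∎

### 3) The three statements

Given the network, the process
$$m_a(t)-m_a(0)-\int_0^t\frac1n\sum_{i\in V_a}\big(f_i(X(u))-X_i(u)\big)\,du$$
is a martingale. It is $\lesssim n^{-1/2}$ by Freedman's inequality [18]. Apply Lemma 11 at time $u$ with $\varphi=(1+f)/2$, for which $\mu=n(1+F_a(m(u)))/2$. This proves statement 1.

For statement 3, use statement 1 up to time $s$ and the second assertion of Lemma 11 afterward. If $c_1$ is small enough and $c\le c_1$, then
$$h_s(t)+n^{29/30}\le n^{1+c+2\Lambda c/\lambda}e^{-\lambda s}+n^{29/30}\le n^{1-3c_1}$$
for $s\le t\le(1+c)T$. The error is therefore $\lesssim n^{-3c_1/2}$ on the event (5).

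For statement 2, work until $\|\tilde m\|$ first exceeds $2\eta$. Put $\Sigma(t)=\sup_{u\le t}e^{-\lambda u}\|\Delta(u)\|$. Apply Lemma 11 with $\varphi=|f(\tilde X)-f(X)|/2$. Since the processes are ordered,
$$\mu=n|F_a(\tilde m)-F_a(m)|/2\le Cn\|\Delta\|.$$
The martingale part of $n\Delta$ has bounded jumps at rate $\lesssim n\|\Delta\|$. Lemma 11 and Freedman's inequality give
$$\|\tilde{\mathcal E}(t)-\mathcal E(t)\|\lesssim e^{\lambda t}\big(\sqrt{\Sigma(t)/n}+1/n\big).$$

Also $F(\tilde m)-F(m)=B\Delta+O(\bar m^2\|\Delta\|)$. Variation of constants yields, w.o.p.,
$$e^{-\lambda t}\|\Delta(t)-e^{(B-I)t}\Delta(0)\|\le C\bar m^2(\log n)\Sigma(t)+n^{\delta/3}\big(\sqrt{\Sigma(t)/n}+1/n\big).$$
Since $\bar m^2\log n=o(1)$ and $\|\Delta(0)\|\le2r/n$, we can solve for $\Sigma$ and substitute back. This gives the stated estimate. It also shows that $\Delta$ is polynomially small, so $\|\tilde m\|$ does not reach $2\eta$ before $t_1$. ∎

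The last argument also applies to the pair $(X,Y)$ on $[s,t_1]$. The initial time is then $s$, and $r$ is replaced by $n\|\Delta(s)\|e^{-\lambda s}$, provided this number is at least $1$.

## Appendix C: Proofs of Lemmas 2, 3 and 4

*Proof of Lemma 2.* Use variation of constants from $t_0$. The linear term is $y_0e^{\lambda t}\chi+O(\|v_0\|e^{\lambda't})$. The error $\mathcal E$ contributes $o(|y_0|e^{\lambda t})$.

As long as $\|m(t_0+u)\|\le2\|\chi\||y_0|e^{\lambda u}+C\|v_0\|e^{\lambda'u}$, the cubic term contributes at most
$$Ce^{\lambda t}\int_0^te^{-\lambda u}\|m(t_0+u)\|^3du\le C|y_0|e^{\lambda t}\Big(\eta^2+\frac{(\|v_0\|e^{\lambda't_*})^3}\eta\Big).$$
Here we used $3\lambda'>\lambda$. This contribution is also $o(|y_0|e^{\lambda t})$, so the assumed bound persists and statement 1 follows.

For statement 2, suppose $y_0>0$. At time $t_0+t_*$, all coordinates of $m$ are at least $\eta/C$. The flow of $\dot m=F(m)-m$ preserves order. Its coordinates therefore dominate the solution of $\dot x=\min_aF_a(x\mathbf 1)-x$ started at $\eta/C$.

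The right side of this equation is positive on $(0,1)$ and at least $x/C$ near $0$. The solution reaches any fixed neighborhood of $1$ in time $O(\log\log n)$. By Gronwall's inequality, the actual trajectory differs from the flow by $o(1)$. ∎

*Proof of Lemma 3.* For small $\varepsilon_0$, w.h.p. every set of size $j\le3\varepsilon_0n$ contains at most $1.1j$ links. Indeed, the failure probability is at most
$$\sum_{1\le j\le3\varepsilon_0n}\binom Nj2^{kj}(j/n)^{1.1j}=o(1).$$

An individual needs at least two contacts of the minority sign to adopt it. Starting from a minority of size $j$, repeatedly add any individual with two contacts in the current set. Fewer than $2j$ individuals are added, since otherwise $3j$ individuals would contain $4j$ links. The minority never leaves the resulting set $A^0$.

Let $A^{l+1}$ consist of the members of $A^l$ with at least two contacts in $A^l$. Then $\#A^{l+1}\le0.55\,\#A^l$, so there are $O(\log n)$ nonempty layers. If a ring gives the minority sign to a member of $A^l\setminus A^{l+1}$, one of its contacts in a lower layer held that sign just before.

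Suppose the minority survives until time $C\log n$, and trace it backward. We obtain a path of $O(\log n)$ distinct individuals whose successive backward waiting times for a ring total at least $C\log n-2T$. For a fixed path, these times are independent unit exponentials, after extending the clocks to negative times. There are $n^{O(1)}$ such paths, so a union bound excludes this event when $C$ is large. ∎

*Proof of Lemma 4.* Hypergeometric concentration gives $\|v^j(0)\|\lesssim n^{-1/2}$ for all $j$. Let $\tau_j$ be the first time at which $|y^j(t)|\ge b(t)$.

Before $\min\{\tau_j,T_1\}$, variation of constants and Lemma 1(1) give $\|v^j(t)\|=o(b(t))$. Indeed, as long as $\|v^j\|\le b$, the process is calm, the cubic term contributes $O(b(t)^3)$, and the other terms are $\lesssim n^{-\delta}b(t)$.

Levels $0$ and $N$ have $\tau_j=0$ and opposite signs. If every $\tau_j$ were at most $T_1$, two adjacent levels $j,j'$ would exit with opposite signs. Say $\tau_j\le\tau_{j'}$.

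By Lemma 1(2), they differ at time $\tau_j$ by $\lesssim e^{\lambda\tau_j}/n\le n^{-\delta}b(\tau_j)$. Level $j'$ then has the same sign of $y$ as level $j$, and $|y^{j'}|\ge b(\tau_j)/2$. By Lemma 2(1) with $\lambda'=\bar\lambda$, it keeps this sign until $\tau_{j'}$. This is a contradiction.

Hence $\tau_{j_0}>T_1$ for some $j_0$. The bound at time $0$ gives $j_0=N/2+O(n^{1/2+\delta})$. ∎

## Appendix D: Proof of Lemma 5

We may assume $\delta<c/8$. Take $c$ small enough that $e^{\lambda s}\ge n^{2c}$. Apply Lemma 4 with $\bar\lambda$ close to $\lambda/2$ and a smaller value of $\delta$, so that $b(T_1)\le n^{-c/2+\delta/2}$. Let
$$\mathcal I=\{j:|j-j_0|\le n^{5c/8}\}.$$
By Lemma 1(2), w.o.p. all levels in $\mathcal I$ are calm up to $T_1$, and at time $T_1$:

- $\|v^j\|\le n^{-c/2+\delta}$;
- $0\le y^{j+1}-y^j\lesssim n^{-c}$;
- $y^{j'}-y^j=\Theta((j'-j)n^{-c})$ whenever $j'-j\ge n^{c/4}$.

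In particular, the endpoints of $\mathcal I$ have $y=\pm\Theta(n^{-3c/8})$. It remains to show that the event
$$\mathcal A=\{|y^j(T_1)|\le n^{-(1+\kappa)c}\text{ for some }j\}$$
has probability $o(1)$. We use nudges that barely change the law of the process but move each relevant level steadily through this interval.

*The total effect of the nudges.* Choose $z$ so that $nze^{-\gamma s}=n^{c/4}$. Then $z\le n^{-3/4}$ and $R\sim n^{c/4}$. Fix a level that is calm up to $T_1$. The estimates below hold w.o.p. on that event, and hence for all levels in $\mathcal I$ at once.

Consider the individuals that start at $-1$ and have no ring in $[0,s]$. By Lemma 11, at every $u\in[s-1,s]$, at least $ne^{-s}/6$ of them have $f_i(X(u))=+1$. Nudges are assigned independently of $X$ and the clocks. So at least $nze^{-s}/7$ of these individuals have $X_i(s)\ne Y_i(s)$.

The observation at the end of Appendix B, together with Lemma 10, gives
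$$Rn^{1-c}/C\le\#D_\emptyset(T_1)\lesssim Rn^{1-c},\qquad\#J_\emptyset(T_1)\lesssim n^{1-c}.$$
Call the members of $D_\emptyset\setminus J_\emptyset$ *clean*. At time $T_1$ there are at least $Rn^{1-c}/C$ of them.

*Splitting the effect into small parts.* Each clean individual has a *source*. If its last event was a nudge, then none of its contacts was in $D_\emptyset$, and it is its own source. If its last event was a ring, then exactly one contact was in $D_\emptyset$. That contact was clean, and the individual inherits its source.

Suppose only some of the nudges are executed. The resulting process lies between $X$ and $Y$. By induction, a clean individual has sign $+1$ exactly when the nudge of its source is executed. The clean individuals with source $i$ belong to $H^{s-1}_{\{i\}}(T_1)$. By Lemma 10, there are $\lesssim e^{\lambda(T_1-s)}\le n^{1-3c}$ of them.

Give the nudges independent uniform labels in $[0,1]$. Let $y^j_\zeta$ be the value of $y^j(T_1)$ when only the nudges with labels at most $\zeta$ are executed. It is nondecreasing in both $j$ and $\zeta$.

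Divide $[0,1]$ into $\lceil n^c\rceil$ equal intervals. For a given interval, count the clean individuals whose source has its label there. This count is a sum of independent terms, each $\lesssim n^{1-3c}$, with mean at least $Rn^{1-2c}/C$. By Chernoff's inequality, w.o.p. $y^j_\zeta$ increases by at least $Rn^{-2c}/C$ across every interval. Therefore
$$\operatorname{Leb}\{\zeta:|y^j_\zeta|\le n^{-(1+\kappa)c}\}\le Cn^{-\kappa c}/R+2n^{-c}\le Cn^{-\kappa c}/R .$$

For $j\in\mathcal I$, this set is empty unless $|y^j(T_1)|\lesssim Rn^{-c}$, which holds for $\lesssim R$ levels. For $j\notin\mathcal I$, it is empty by monotonicity and the endpoint values. The union over all levels thus has measure $\lesssim n^{-\kappa c}$. If $\mathbb P_\zeta$ denotes the law of the process with parameter $\zeta$, then
$$\int_0^1\mathbb P_\zeta(\mathcal A)\,d\zeta=o(1). \tag{7}$$

*Removing the nudges.* The nudges on all levels are induced by the single update $x_i\leftarrow\max\{x_i,\mathrm{Med}_i(x)\}$ of the real-valued process. Fix the network and the initial opinions.

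The nudged process has the same possible jumps as the original one. In its own filtration, each jump has an intensity $\ell\in[1,1+2z]$ during $[s-1,s]$, and intensity $1$ at other times. By the likelihood-ratio formula for counting processes [19], the relative entropy of $\mathbb P_\zeta$ with respect to $\mathbb P_0$ is the expected time integral of $\ell\log\ell-\ell+1$, summed over the possible jumps. This is at most $4Nz^2=o(1)$. Pinsker's inequality and (7) give $\mathbb P_0(\mathcal A)=o(1)$. ∎

## Appendix E: Proof of Lemma 7

Call $i$ *unhappy* in state $x$ if $f_i(x)\ne x_i$.

*Few individuals are unhappy.* Let $\phi(t)$ be the larger of the unhappy fractions of the two communities. Fix $L>0$, and consider times $t$ with $[t-L,t]\subseteq[t_2-\log\log n,t_2]$. If the last ring of $i$ was at a time $\tau_i>t-L$, then $i$ is unhappy exactly when $f_i(X(t))\ne f_i(X(\tau_i-))$.

By martingale concentration, the fraction of either community that changes sign between these times is at most $\int_{\tau_i}^t\phi(u)\,du+o(1)$. For a fresh row, replace the old values of its contacts by the new values one at a time. The contacts are independent, and their old and new values have mean $\pm\theta v_*+o(1)$. The pivotal probabilities therefore sum to $\gamma_*+o(1)$. So the value prescribed by the row changes with probability at most
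$$\gamma_*(t-\tau_i)\sup_{[t-L,t]}\phi+o(1).$$

In each community, the average of $(t-\tau_i)\mathbf 1\{\tau_i>t-L\}$ is at most $1+o(1)$. A fraction $e^{-L}+o(1)$ has no ring in the window. Lemma 11 now gives
$$\phi(t)\le\gamma_*\sup_{[t-L,t]}\phi+e^{-L}+o(1).$$
Iterating $l$ times yields $\phi(t_2)\le\gamma_*^l+e^{-L}/(1-\gamma_*)+o(1)$. Since $l$ and $L$ are arbitrary, $\phi(t_2)=o(1)$.

*Such states contain cohesive sets.* Fix a small $\zeta>0$ and then a much smaller $\varepsilon>0$. Consider all states $x$ that have at most $\varepsilon n$ unhappy individuals and whose mean $m=m(x)$ is within $\varepsilon$ of $\pm(v_*,-v_*)$.

Starting from $x$, repeatedly flip the lowest-indexed unhappy individual of sign $+1$. When this erosion stops, the remaining positive set is cohesive. We show that w.h.p. it stops before $h=\lfloor\zeta n\rfloor$ flips, for all such $x$ at once.

Fix $x$ and a state $x'$ within Hamming distance $\varepsilon n$ of it. Condition on $f_i(x)=x_i'$ for all $i$. The rows remain independent. Reveal the community and the sign in $x$ of every contact. The contacts are then independent and uniform within these classes.

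When an individual is flipped, reveal which links point to it. The next flip is determined by the information revealed so far. We may therefore generate the erosion as follows. Give each link into the positive class of $V_a$ an independent uniform number between $1$ and the size of that class. A link with number $l$ points to the $l$-th individual flipped in that class.

Suppose the erosion makes $h_1$ flips in $V_1$ and $h_2$ in $V_2$, with $h_1+h_2=h$. Then at least $h-\varepsilon n$ individuals with $x_i'=+1$ have a negative weighted majority once the links with numbers at most $h_a$ are made negative. For fixed $(h_1,h_2)$, the number of such individuals is a sum of independent indicators. Its mean is
$$\sum_a\frac{n(1+m_a(x'))}2\cdot\frac{F_a(m)-F_a\big(m-2(h_1,h_2)/n\big)}{1+F_a(m)}\le\big(\gamma_*+O(\varepsilon+\zeta)\big)h .$$
Here we used $m_a(x')=F_a(m)+O(\varepsilon)$ and $v_*<1$. By Chernoff's inequality, the erosion reaches $h$ flips with conditional probability at most $(h+1)e^{-c'\zeta n}$, where $c'>0$ does not depend on $\varepsilon$.

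Finally, the law of $(f_i(x))_{i\in V}$ depends on $x$ only through $m(x)$, which takes at most $(n+1)^2$ values. Each $x'$ is within distance $\varepsilon n$ of $e^{O(\varepsilon\log(1/\varepsilon))n}$ states. Summing over $(x,x')$ bounds the total failure probability by
$$(n+1)^3\exp\big(O(\varepsilon\log(1/\varepsilon))\,n-c'\zeta n\big)=o(1).$$
The same argument applies to the negative set. Both sign classes of $X(t_2)$ have size $(1+o(1))n$, and $\zeta$ is arbitrary. ∎

## References

[1] W. Mei, F. Bullo, G. Chen, J. M. Hendrickx, and F. Dörfler, "Micro-foundation of opinion dynamics: Rich consequences of the weighted-median mechanism," *Physical Review Research*, vol. 4, 023213, 2022.

[2] W. Mei, J. M. Hendrickx, G. Chen, F. Bullo, and F. Dörfler, "Convergence, consensus and dissensus in the weighted-median opinion dynamics," arXiv:2212.08808, 2022.

[3] B. Doerr, L. A. Goldberg, L. Minder, T. Sauerwald, and C. Scheideler, "Stabilizing consensus with the power of two choices," in *Proc. SPAA*, 2011.

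[4] E. Mossel, "Consensus times for monotone aggregation dynamics," arXiv:2609.04468, 2026.

[5] N. Shimizu and T. Shiraga, "Phase transitions of Best-of-two and Best-of-three on stochastic block models," arXiv:1907.12212, 2019.

[6] E. Cruciani, E. Natale, and G. Scornavacca, "Distributed community detection via metastability of the 2-Choices dynamics," in *Proc. AAAI*, 2019.

[7] I. Benjamini, S.-O. Chan, R. O'Donnell, O. Tamuz, and L.-Y. Tan, "Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs," *Stochastic Processes and their Applications*, vol. 126, 2016.

[8] G. Goel and A. Sah, "Majority dynamics on sparse random graphs," arXiv:2609.14957, 2026.

[9] B. Derrida and Y. Pomeau, "Random networks of automata: A simple annealed approximation," *Europhysics Letters*, vol. 1, 1986.

[10] W. S. Rossi, G. Como, and F. Fagnani, "Threshold models of cascades in large-scale networks," *IEEE Transactions on Network Science and Engineering*, vol. 6, 2019.

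[11] M. Damron and A. Sen, "Zero-temperature Glauber dynamics on the 3-regular tree and the median process," *Probability Theory and Related Fields*, vol. 178, 2020.

[12] G. Amir, R. Baldasso, and N. Beilin, "Majority dynamics and the median process: Connections, convergence and some new conjectures," *Stochastic Processes and their Applications*, vol. 155, 2023.

[13] S. Chatterjee, "Stein's method for concentration inequalities," *Probability Theory and Related Fields*, vol. 138, 2007.

[14] G. Scalia-Tomba, "Asymptotic final-size distribution for some chain-binomial processes," *Advances in Applied Probability*, vol. 17, 1985.

[15] S. Janson, "Functional limit theorems for multitype branching processes and generalized Pólya urns," *Stochastic Processes and their Applications*, vol. 110, 2004.

[16] S. Morris, "Contagion," *Review of Economic Studies*, vol. 67, 2000.

[17] J. F. Banzhaf, "Weighted voting doesn't work: A mathematical analysis," *Rutgers Law Review*, vol. 19, 1965.

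[18] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, vol. 3, 1975.

[19] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
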